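# The Optimal Rate of Randomized Least Squares Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an overdetermined $n\times d$ least-squares problem can be solved by any algorithm that learns the data matrix through adaptively chosen linear measurements. This model contains fixed and refreshed sketches, all forms of momentum, and stochastic gradient methods. One pass over the data amounts to $n$ measurements.

Lacotte and Pilanci showed that heavy-ball momentum does not improve the rate $d/m$ of refreshed sketches with $m$ rows. By tuning $m$, they reached relative error $\varepsilon$ in about $\log(1/\varepsilon)/\log(n/d^2)$ passes. We optimize over all algorithms, and find that the best contraction per pass is, up to a universal constant,
$$\frac{d}{n\log(n/d)}.$$
It is attained by a method that uses one sketch with $O(d)$ rows and revisits the rows of the data according to their age. The lower bound requires no span assumption and allows every scalar measurement to depend on all earlier ones. Together, the two bounds give the optimal complexity with its exact leading constant at high precision, and its order at every precision.

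## 1 Least-Squares, Sketching and Linear Measurements

Given $A\in\mathbb R^{n\times d}$ of full column rank and $b\in\mathbb R^n$, let $x^*$ minimize $f(x)=\frac12\|Ax-b\|^2$. Starting from $x_0=0$, we seek an *$\varepsilon$-solution*, that is, a point $\hat x$ with
$$\|A(\hat x-x^*)\|^2\le\varepsilon\|Ax^*\|^2 .$$

The iterative Hessian sketch [3] replaces $A^\top A$ in Newton's method by $A^\top S_t^\top S_tA$, where $S_t\in\mathbb R^{m\times n}$ is random. Lacotte and Pilanci [1] proved that refreshed Gaussian sketches contract the squared error by about $d/m$ per iteration, and that heavy-ball momentum cannot improve on this. A fixed sketch with momentum has the same rate. Apart from forming the sketch, its cost is
$$md^2+nd\,\frac{\log(1/\varepsilon)}{\log(m/d)}.\tag{1}$$
For $n>d^2$, they minimized (1) over $m$ and obtained $O\big(nd\log(1/\varepsilon)/\log(n/d^2)\big)$.

Their results optimize a step size, a momentum parameter and a sketch size. Here we optimize over the algorithm itself.

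### 1.1 Different types of linear measurements

A *linear measurement* of $A$ is a number $\operatorname{tr}(B^\top A)$, for a chosen $B\in\mathbb R^{n\times d}$. An algorithm knows $b$, may be randomized, and chooses each $B$ after seeing all previous answers. Its internal computations are unrestricted.

A sketch $SA$ consists of $md$ measurements. A gradient takes $n+d$, and a mini-batch gradient on $\ell$ rows takes $\ell+d$. Thus (1) is essentially $d$ times the number of measurements made by the method of [1]. We call $n$ measurements a *pass*.

Let $Q^*(n,d,\varepsilon)$ be the least number of measurements with which some algorithm returns, for every $(A,b)$, an $\varepsilon$-solution with probability at least $2/3$.

### 1.2 Notations and standard facts

Logarithms are natural, and
$$L:=\log(n/d),\qquad k:=\log(1/\varepsilon)/L .$$
The letters $c,C,d_0$ denote positive universal constants, and $\asymp$ hides such constants. For a set $I$ of rows, $A_I$ is the corresponding submatrix. The orthogonal projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$. We use three standard facts.

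**(F1)** The singular values of an $\ell\times d$ standard Gaussian matrix, $\ell\ge d$, lie within $\sqrt d+s$ of $\sqrt\ell$ with probability at least $1-2e^{-s^2/2}$ [13].

**(F2)** For $\xi\sim\mathcal N(0,I_\ell)$ and any fixed $u$, we have $\mathbb P(\|\xi+u\|^2\le s\ell)\le(es)^{\ell/2}$. This follows from Anderson's inequality and the Chernoff bound.

**(F3)** If $s\ge r$, then $s$ real polynomials of degree at most $p$ in $r$ variables have at most $(8eps/r)^r$ sign patterns in $\{-,0,+\}^s$ [14, 15].

## 2 Prior Work and Our Contributions

Randomized preconditioning [4] needs $O(\log(1/\varepsilon))$ passes. The rate $d/m$ for a fixed sketch with momentum appears in [5, 1], and it is asymptotically optimal among span methods preconditioned by one Gaussian sketch [2].

The closest upper bound is due to Dereziński [6], whose variance-reduced Newton method needs $O(\log(1/\varepsilon)/\log(n/d))$ passes after preprocessing. The order of our high-precision upper bound is therefore already in [6]. Hannah et al. [7] found a similar logarithmic speedup for finite sums, with a lower bound for a class of oblivious algorithms. Our gradient estimator is that of SAGA [8] with nonuniform sampling [18]. What is new is the schedule and the rate it gives.

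On the side of lower bounds, Braverman et al. [9] treat gradient queries, and Epperly and Webber [10] find the optimal embedding for sketch-and-solve. Rabin [12] proved a quadratic bound for solving linear equations exactly by scalar products. Kacham and Woodruff [11] bound the number of rounds of general linear measurements in low-rank recovery. We know of no earlier tight bound for least squares under fully adaptive linear measurements.

### 2.1 Our contributions

1. We give an algorithm that contracts the squared error by $Cd/(nL)$ per pass, for every $A$ and $b$ (Theorem 1).
2. We prove that no algorithm does better than $cd/(nL)$ per pass, for up to $cd/L^2$ passes (Theorem 2). This extends the question of acceleration studied in [1] from heavy-ball momentum to all algorithms in the model.
3. For $d\ge d_0$ and $d\log n\le n\le e^d$, we determine the order of $Q^*$ at every precision. At high precision we obtain its leading constant and the next correction (Theorem 4).

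Our lower bounds count measurements. They do not bound the arithmetic of an algorithm that reads all of $A$. We have not optimized the universal constants.

## 3 Refreshing Rows by Age – a Faster Algorithm

The algorithm stores a table $p\approx Ax_t$ whose entries were computed at earlier iterates. Each step recomputes roughly a $1/N$ fraction of the table, where $N\asymp L$. Old entries carry most of the error, so the number of recomputed entries doubles with their age.

Given an integer $D$, let $N$ be the largest integer such that
$$4^N\le 2^{-18}Nn/D.\tag{2}$$

**Algorithm 1: Fixed Sketch, with Rows Refreshed by Age.**

**Input:** $A$, the vector $g=A^\top b$, an orthogonal matrix $\Theta\in\mathbb R^{n\times n}$, and integers $D,T$.

1. Replace $A$ by $\Theta A$. Let $I_0$ be the first $81D$ rows, and factor $H_0=\frac n{|I_0|}A_{I_0}^\top A_{I_0}$.
2. Split the rows into $K=(N-1)2^N+1$ blocks whose sizes differ by at most one. Distribute them among sets $J_1,\dots,J_N$, giving $2^N-2^{a-1}$ blocks to $J_a$.
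3. Set $x_0=0$, $p=0\in\mathbb R^n$ and $w=0\in\mathbb R^d$.
4. For $t=0,\dots,T-1$:
   - For $a=1,\dots,N$, let $I_a$ be the first $2^{a-1}$ blocks of $J_a$. Compute $u_a=A_{I_a}^\top(A_{I_a}x_t-p_{I_a})$, then set $p_{I_a}\leftarrow A_{I_a}x_t$.
   - Set $\hat g_t=w-g+\sum_a\frac{|J_a|}{|I_a|}u_a$ and $x_{t+1}=x_t-H_0^{-1}\hat g_t$.
   - Set $w\leftarrow w+\sum_au_a$ and $(J_1,\dots,J_N)\leftarrow\big(\bigcup_{a\ge1}I_a,\ J_1\setminus I_1,\ \dots,\ J_{N-1}\setminus I_{N-1}\big)$.
5. Return $x_T$.

Here $|I|$ counts rows. The last update preserves the number of blocks in each $J_a$. A measurement of $\Theta A$ is a measurement of $A$, so $\Theta A$ need not be formed.

**Theorem 1.** *Let $n\ge Cd$, let $\Theta$ be Haar distributed, and let $D=1024d$. With probability at least $1-12TLe^{-d/2}$,*
$$\|A(x_T-x^*)\|^2\le4^{-T}\|Ax^*\|^2 .$$
*Algorithm 1 makes at most $Cd^2+Tn/(N-2)$ measurements. Its contraction per pass therefore satisfies*
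$$4^{-(N-2)}\le \frac{Cd}{n\log(n/d)} .$$

With a fast transform, one pass costs essentially as much as one iteration of the method of [1].

**Corollary 1.** *Let $n$ be a power of two, $d\ge d_0$, $d^2\le n\le e^d$ and $k\le d$. Take for $\Theta$ a random sign flip, followed by the normalized Walsh–Hadamard transform and a random row permutation. With $D=\lceil Cd\log d\rceil$, Algorithm 1 finds an $\varepsilon$-solution with probability at least $0.9$ in at most*
$$O(nd\log n)+\frac{4nd\log(1/\varepsilon)}{\log(n/d)-O(1)}$$
*arithmetic operations.*

Both results are proved in Section 6.1.

## 4 Adaptive Measurements – a Matching Lower Bound

We allow more than a fixed number of passes. An algorithm has *$T$ stages of length $s$* if it proceeds as follows. Within each stage it makes at most $s$ fully adaptive measurements. Between two consecutive stages it may request a batch of any size, chosen all at once from what it has seen so far. A fresh sketch, or a product of $A$ with several vectors, is such a batch.

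**Theorem 2.** *There is a universal $c>0$ with the following property. Let $n\ge d\log n$, $0<\eta\le1/4$ and $n\le Q\le c\eta^2nd$. Fix $b\ne0$ and let $A$ have independent $\mathcal N(0,1)$ entries. Any algorithm with $T$ stages of length $(1-2\eta)n$, and at most $Q$ measurements in total, satisfies*
$$\|A(\hat x-x^*)\|^2\ge\Big(\frac{c\,\eta\, d}{n}\Big)^T\|Ax^*\|^2$$
*with probability at least $1-Te^{-\sqrt d}$.*

The choice $\eta=1/L$ matches Theorem 1. The same technique shows that the $d^2$ measurements spent on the preconditioner are also necessary.

**Theorem 3.** *If $n\ge d\ge d_0$ and $\varepsilon\le1/2$, then $Q^*(n,d,\varepsilon)\ge cd^2$.*

The proofs are in Sections 6.2 and 6.3.

## 5 Optimal Complexity

**Theorem 4.** *Let $d\ge d_0$, $d\log n\le n\le e^d$ and $0<\varepsilon\le1/2$.*

*(a) At every precision,*
$$Q^*\asymp d^2+\min\Big\{\frac d\varepsilon,\ n\Big\lceil\frac{\log(1/\varepsilon)}{\log(n/d)}\Big\rceil,\ nd\Big\}.$$

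*(b) If $1\le k\le cd/L^2$, then*
$$\frac{n\log(1/\varepsilon)}{L+\log L+C}-n\ \le\ Q^*\ \le\ \frac{n\log(1/\varepsilon)}{L+\log L-C}+n+Cd^2 .$$

*(c) If $k\to\infty$, $k=o(d)$ and $d^2=o(nk)$, then*
$$Q^*=(1+o(1))\,\frac{n\log(1/\varepsilon)}{\log(n/d)} .$$

The proof is in Section 6.4. For $n=d^{2+\omega}$, the optimal number of passes is smaller than the bound of [1] by the factor $(1+\omega)/\omega$. The table compares the number of passes at high precision, excluding preprocessing.

| Method | Passes |
|---|---|
| Randomized preconditioning [4] | $O(\log(1/\varepsilon))$ |
| Optimized sketch size [1] | $\log(1/\varepsilon)/\log(n/d^2)$ |
| Variance-reduced Newton [6] | $O(\log(1/\varepsilon)/L)$ |
| Algorithm 1 | at most $\log(1/\varepsilon)/(L+\log L-C)+1$ |
| Any algorithm, in the range of (b) | at least $\log(1/\varepsilon)/(L+\log L+C)-1$ |

## 6 Proofs of Main Results

### 6.1 Refreshing by Age – Proof of Theorem 1 and Corollary 1

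**Parameters.** Assume that $n/D$ exceeds a large constant. Since $4^N/N\ge e^N$, inequality (2) gives $N\le\log(n/D)$. Maximality gives $4^{N+1}>2^{-18}(N+1)n/D$. Hence $N\ge c\log(n/D)$, and
$$4^{-(N-2)}\le\frac{CD}{n\log(n/D)}.\tag{3}$$
Each block has between $n/(2K)$ and $2n/K$ rows. Therefore
$$|I_a|\ge2^{a-N-2}\,\frac nN\ge D,\qquad |J_a|\le\frac{4n}N.\tag{4}$$

**Embeddings.** Write $\Theta A=UR$, where $U$ has orthonormal columns, and set $C_I=\frac n{|I|}U_I^\top U_I$. The algorithm uses at most $2NT+1$ row sets, all deterministic. We claim that they all satisfy
$$\|C_I-I_d\|\le\sqrt{D/|I|}\tag{5}$$
with the stated probability.

We may take $U=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. Put $s=2\sqrt{d/|I|}\le1/2$ and apply (F1) to $G$ and $G_I$. Outside an event of probability $4e^{-d/2}$, the eigenvalues of $C_I$ lie between $(\frac{1-s}{1+s})^2$ and $(\frac{1+s}{1-s})^2$. They are then within $16s=\sqrt{D/|I|}$ of $1$. A union bound proves the claim.

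**Convergence.** Put $x_t=0$ for $t<0$ and $\Delta_t=R(x_t-x^*)$. From now on $A$ denotes the rotated matrix. At the start of step $t$, we have $p_{J_a}=A_{J_a}x_{t-a}$ and $w=A^\top p$. Consequently,
$$\nabla f(x_t)=w-g+\sum_aA_{J_a}^\top A_{J_a}(x_t-x_{t-a}).$$
Comparing this with $\hat g_t$ gives
$$\Delta_{t+1}=(I_d-C_{I_0}^{-1})\Delta_t-C_{I_0}^{-1}\nu_t,\qquad \nu_t=\sum_{a=1}^N\frac{|J_a|}n(C_{I_a}-C_{J_a})(\Delta_t-\Delta_{t-a}).$$

Suppose $\|\Delta_j\|\le2^{-j}\|\Delta_0\|$ for all $j\le t$, which holds for $t=0$. By (4), (5) and (2),
$$\frac{\|\nu_t\|}{\|\Delta_0\|}\le\sum_{a=1}^N\frac4N\cdot2\sqrt{\frac{2^{N-a+2}ND}n}\cdot2^{a+1-t}
=32\cdot2^{N-t}\sqrt{\frac D{Nn}}\sum_{a=1}^N2^{-(N-a)/2}\le\frac{2^{-t}}4 .$$
Moreover $\|C_{I_0}-I_d\|\le1/9$, so $\|I_d-C_{I_0}^{-1}\|\le1/8$. Thus
$$\|\Delta_{t+1}\|\le\Big(\frac18+\frac98\cdot\frac14\Big)2^{-t}\|\Delta_0\|\le2^{-t-1}\|\Delta_0\|,$$
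which completes the induction.

**Cost.** The vector $g$ and the matrix $H_0$ take $d+81Dd$ measurements. Each step touches at most $2^N(n/K+1)\le n/(N-1)+2^N$ rows, and takes $Nd$ further measurements for the vectors $u_a$. For large $n/D$ we have $2^N+Nd\le n/N^2$, so a step takes at most $n/(N-2)$ measurements. Together with (3), this proves Theorem 1. $\square$

For Corollary 1, each rescaled row set of $\Theta$ is a subsampled randomized Hadamard transform. By [16] (see also the proof of Lemma 12 in [1]), for $\delta\le1$ we have $\|C_I-I_d\|\le\delta$ with probability at least $1-q$ whenever
$$|I|\ge C\delta^{-2}\big(d+\log(n/q)\big)\log(d/q).$$
Here $N\le d$ and $T=\lceil\log_4(1/\varepsilon)\rceil\le d^2$. With $q=1/(30d^3)$ we obtain (5) for all the sets, and the convergence proof is unchanged.

Preprocessing costs $O(nd\log n+Dd^2)=O(nd\log n)$ operations. A step costs $4d$ operations per row touched, plus $O(d^2)$, and this is at most $4nd/(N-2)$. Since $\log(n/D)\ge\frac12\log d$, inequality (3) gives $(N-2)\log4\ge L-O(1)$. $\square$

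### 6.2 Adaptive Measurements – Proof of Theorem 2

For a subspace $\mathcal U\subset\mathbb R^{n\times d}$ and $x\in\mathbb R^d$, let
$$\sigma_1(\mathcal U,x)\ge\dots\ge\sigma_n(\mathcal U,x)$$
be the singular values of the map $\mathcal U\to\mathbb R^n$, $Z\mapsto Zx$. We will take $\mathcal U$ to be the unmeasured directions, so these numbers describe the remaining uncertainty about $Ax$.

Each $\sigma_j(\mathcal U,\cdot)$ is positively homogeneous and $1$-Lipschitz, and $\sigma_j(\mathbb R^{n\times d},x)=\|x\|$. We also use *interlacing*. If a linear map is restricted to a subspace of codimension at most $s$, or followed by an orthogonal projection of corank at most $s$, then its new $j$-th singular value is at least its old $(j+s)$-th one.

Two lemmas are proved in Section 7. The first says that few measurements cannot determine $AX$ much more accurately than $X$ itself is known.

**Lemma 1.** *Let $\mathcal U\subset\mathbb R^{n\times d}$ have codimension at most $Q$, and let $h\le n$ and $r$ be positive integers with $rh>2Q$. Let $X\in\mathbb R^d$ and $\delta\ge0$ be random, and let $\mathcal E$ be an event. Suppose that*
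$$\mathbb P\big(\mathcal E,\ \operatorname{dist}(X,V)<\delta\big)\le q$$
*for every fixed subspace $V$ with $\dim V<r$. Then*
$$\mathbb P\big(\mathcal E,\ \sigma_{n-h+1}(\mathcal U,X)<\delta/2\big)\le rq .$$

Lemma 1 assumes no relation between $n$ and $d$, so it also applies after transposition.

**Lemma 2.** *Let $n\ge500$, $1\le r,\ell\le n$ and $1/n\le\theta\le1$. Let $M(x)$ be a matrix with $n$ rows and at most $n^2$ columns, depending linearly on $x$ in a space of dimension at most $r$. Write $s_\ell(x)$ for its $\ell$-th largest singular value. For a standard Gaussian vector $\xi$,*
$$\mathbb P\big(\exists x:\ \|M(x)\xi\|^2<\theta\ell\,s_\ell(x)^2\big)\le n^{11r}(4e\theta)^{\ell/2}+e^{-n}.$$

Fix an integer $h\le\min\{n/2,Q\}$ and put $r=\lfloor2Q/h\rfloor+1$. A *$Q$-conditioned Gaussian matrix* is a matrix $A=\bar A+Z$, where $\bar A$ is deterministic and $Z$ is standard Gaussian on a subspace $\mathcal U$ of codimension at most $Q$. The next lemma reduces the analysis of adaptive algorithms to a property of such matrices.

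**Lemma 3.** *Let $\mathcal E$ be a set of matrices of full column rank, and let $\alpha>0$. Suppose that every $Q$-conditioned Gaussian matrix and every subspace $V$ with $\dim V<r$ satisfy*
$$\mathbb P\big(A\in\mathcal E,\ \operatorname{dist}(x^*,V)<\alpha\,\sigma_h(\mathcal U,x^*)\big)\le q.\tag{6}$$
*Then, for standard Gaussian $A$, any algorithm with $T$ stages of length $n-2h$ and at most $Q$ measurements satisfies*
$$\mathbb P\big(A\in\mathcal E,\ \|\hat x-x^*\|<(\alpha/2)^T\|x^*\|\big)\le Trq .$$

*Proof.* Fix the algorithm's random seed. Given any transcript, $A$ is a $Q$-conditioned Gaussian matrix, and $\mathcal U$ is the orthogonal complement of the measurement matrices used so far. This follows by induction: measuring $B$ reveals only the component of $Z$ along $P_{\mathcal U}B$, which is independent of the other components.

Let $\mathcal U_t$ be this subspace at the end of stage $t$, and let $\mathcal U_t'$ be the subspace after the following batch. Both are determined by the transcript at the end of stage $t$. Set $\rho_t=\sigma_h(\mathcal U_t,x^*)$. By interlacing,
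$$\rho_1\ge\|x^*\|,\qquad \rho_{t+1}\ge\sigma_{n-h+1}(\mathcal U_t',x^*).$$

Condition on the transcript at the end of stage $t$. By (6), Lemma 1 applies to the subspace $\mathcal U'_t$, with $X=x^*$ and $\delta=\alpha\rho_t$. Hence
$$\mathbb P\big(A\in\mathcal E,\ \rho_{t+1}<\alpha\rho_t/2\big)\le rq .$$
After the last stage, apply (6) with $V=\operatorname{span}(\hat x)$. This gives $\mathbb P(A\in\mathcal E,\ \|\hat x-x^*\|<\alpha\rho_T)\le q$. A union bound finishes the proof. $\square$

We now prove Theorem 2. Take $h=\lfloor\eta n\rfloor$, and let $\mathcal E$ be the set of matrices with all singular values in $[\sqrt n/2,2\sqrt n]$. We establish (6) with
$$\alpha=\frac{\sqrt{hd}}{800\,n},\qquad q=e^{-2\sqrt d}.$$

Put $Q'=Q+rn$, $h'=\lceil d/2\rceil$ and $r'=\lfloor2Q'/h'\rfloor+1$. The hypotheses give $c\eta^2d\ge1$, and then
$$d\ge\frac{16}c,\qquad h\ge\frac{\eta n}2\ge\frac12\sqrt{\frac dc},\qquad r\le6c\eta d,\qquad r\log n\le12ch,\qquad r'\le56ch+1 .$$
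For small $c$, the dimension $d$ is therefore large, and
$$h\ge24\sqrt d,\qquad r+r'\le h/2,\qquad 11r\log n\le h/4.\tag{7}$$

Fix $\bar A$, $\mathcal U$ and $V$. Let $z$ be the least-norm minimizer of $\|Ax-b\|$ over $x\in V$, and set
$$y=Az-b,\qquad \sigma=\sigma_h(\mathcal U,z).$$

**Step 1: the residual is far from any fixed small subspace.** Let $Y\subset\mathbb R^n$ have dimension less than $r'$. Let $P$ project onto the orthogonal complement of $Y+\bar AV+\operatorname{span}(b)$. By (7), its corank is at most $h/2$. Also,
$$\operatorname{dist}(y,Y)\ge\|Py\|=\|PZz\| .$$

For $x\in V$, write $PZx=M(x)\xi$, where $\xi$ lists the coordinates of $Z$ in an orthonormal basis of $\mathcal U$. With $\ell=\lceil h/2\rceil$, interlacing gives $s_\ell(x)\ge\sigma_h(\mathcal U,x)$. Lemma 2 is uniform in $x$, so it covers the random point $z$. Taking $\theta=1/81$, for which $4e\theta\le e^{-2}$, we obtain
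$$\mathbb P\big(\operatorname{dist}(y,Y)<\sqrt h\,\sigma/13\big)\le n^{11r}e^{-h/2}+e^{-n}\le2e^{-h/4}.$$

**Step 2: the product of $A^\top$ with the residual remains uncertain.** The subspace
$$\mathcal W=\{W\in\mathcal U: Wx=0\text{ for all }x\in V\}$$
is deterministic and has codimension at most $Q'$. Let $\tau$ be the $(d-h'+1)$-th singular value of the map $\mathcal W\to\mathbb R^d$, $W\mapsto W^\top y$. Apply the transpose of Lemma 1 with parameters $Q',h',r'$ and $X=y$. By Step 1,
$$\mathbb P\big(\tau<\sqrt h\,\sigma/26\big)\le2r'e^{-h/4}.$$

**Step 3: the gradient at $z$ is large.** Write $Z=Z_1+Z_2$ with $Z_2=P_{\mathcal W}Z$. The two parts are independent. Since $Z_2$ vanishes on $V$, the quantities $z,y,\sigma,\tau$ depend only on $Z_1$.

Given $Z_1$, the vector $A^\top y$ is Gaussian, and its covariance has at least $d/2$ eigenvalues of size at least $\tau^2$. By (F2) with $s=e^{-3}$, we have $\|A^\top y\|\ge\sqrt d\,\tau/7$ except with probability $e^{-d/2}$. Consequently,
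$$\|A^\top y\|\ge\sqrt{hd}\,\sigma/182\tag{8}$$
except with probability $2r'e^{-h/4}+e^{-d/2}$, which is at most $q$ by (7).

**Step 4: conclusion.** Suppose that $A\in\mathcal E$ and (8) holds. The point $z$ minimizes $\|A(x-x^*)\|$ over $V$, so
$$\|A(z-x^*)\|\le2\sqrt n\,\operatorname{dist}(x^*,V).$$
Since $A^\top y=A^\top A(z-x^*)$, it follows that
$$\|A^\top y\|\le4n\operatorname{dist}(x^*,V),\qquad\|z-x^*\|\le4\operatorname{dist}(x^*,V).$$
The Lipschitz property and (8) now give
$$\sigma_h(\mathcal U,x^*)\le\sigma+\|z-x^*\|\le\Big(\frac{728\,n}{\sqrt{hd}}+4\Big)\operatorname{dist}(x^*,V)\le\frac{\operatorname{dist}(x^*,V)}\alpha .$$
This proves (6).

For standard Gaussian $A$, (F1) gives $\mathbb P(A\notin\mathcal E)\le2e^{-n/32}$. By Lemma 3, outside an event of probability $2e^{-n/32}+Trq\le Te^{-\sqrt d}$,
$$\frac{\|A(\hat x-x^*)\|^2}{\|Ax^*\|^2}\ge\frac1{16}\Big(\frac\alpha2\Big)^{2T}\ge\Big(\frac{c\eta d}n\Big)^T.\qquad\square$$

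### 6.3 The Cost of a Preconditioner – Proof of Theorem 3

We first consider a square Gaussian system $Gx=e_1$ of large size $m=d-1$. Take $Q=cm^2$ and $h=\lfloor m/4\rfloor$, so that $r\le10cm$. Let $\mathcal E$ be the set of invertible matrices of norm at most $3\sqrt m$.

Let $G=\bar G+Z$ be $Q$-conditioned and let $\dim V<r$. As in Step 1, project away $\bar GV+\operatorname{span}(e_1)$, and apply Lemma 2 with $\theta=1/m$ and $\ell=\lceil h/2\rceil$. This gives
$$\|Gx-e_1\|\ge\sigma_h(\mathcal U,x)/3\qquad\text{for all }x\in V,$$
except with probability $m^{11r}(4e/m)^{h/4}+e^{-m}$, which is at most $2e^{-m}$ for small $c$.

For $G\in\mathcal E$, the choice $x=P_Vx^*$ yields
$$\sigma_h(\mathcal U,x^*)\le(9\sqrt m+1)\operatorname{dist}(x^*,V).$$
Thus (6) holds with $\alpha=1/(10\sqrt m)$ and $q=2e^{-m}$. Any $Q$ measurements fit into $m$ stages, so Lemma 3 shows that, with probability at least $0.9$,
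$$\|G\hat x-e_1\|\ge(\alpha/2)^m/\kappa(G),$$
where $\kappa(G)$ is the condition number. Hence there is $\beta>0$, depending only on $m$, such that every algorithm with $Q$ measurements has $\|G\hat x-e_1\|>\beta$ with probability at least $0.8$.

Now take
$$A=\begin{pmatrix}G&-e_1\\0&\beta\end{pmatrix},\qquad b=e_d,$$
padded with zero rows. A measurement of $A$ requires one measurement of $G$. The system is consistent, so a $\frac12$-solution $(x,s)$ satisfies
$$\|Gx-se_1\|^2\le\tfrac12-(\beta s-1)^2\le\beta^2s^2 .$$
The first inequality forces $s\ne0$, and then $\|G(x/s)-e_1\|\le\beta$. No algorithm with $Q$ measurements achieves this with probability $2/3$. $\square$

### 6.4 Optimal Complexity – Proof of Theorem 4

Note that $L\ge\log\log n$ is large when $d_0$ is large.

**Upper bounds.** Reading $A$ gives $Q^*\le nd$. If $k\le d$, apply Theorem 1 with $T=\lceil\log_4(1/\varepsilon)\rceil\le d^2$. The failure probability is at most $12d^3e^{-d/2}$, and $(N-2)\log4\ge L+\log L-C$. This proves the upper bounds in (b) and (c), and also $Q^*\le C(d^2+n\lceil k\rceil)$.

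It remains to show $Q^*=O(d^2+d/\varepsilon)$. We may assume $\varepsilon\le1/d$. Let $n'=\lceil Cd/\varepsilon\rceil$. If $n'>n$, then $n\lceil k\rceil=O(d/\varepsilon)$ and there is nothing more to prove.

Otherwise, draw an $n'\times n$ Gaussian sketch $S$. By (F1), with probability at least $0.9$ the quadratic form $H_S=A^\top S^\top SA$ is within a factor $1\pm\sqrt\varepsilon/8$ of $A^\top A$. Then $x'=H_S^{-1}g$ satisfies
$$\|A(x'-x^*)\|\le\tfrac17\sqrt\varepsilon\,\|Ax^*\|.$$
Run Algorithm 1 on the matrix $SA$ with the same vector $g$. It approximates $x'$ to relative squared error $\varepsilon/16$ using $O(d^2+n')$ measurements. By the triangle inequality, the result is an $\varepsilon$-solution.

**Lower bounds.** Let $c$ be the constant of Theorem 2. Take $\eta\le1/4$ with $c\eta^2d\ge1$, and put
$$s=\lfloor(1-2\eta)n\rfloor,\qquad T=\max\{1,\lceil Q^*/s\rceil\}.$$
If $Q^*\le c\eta^2nd$, then $T\le d$ and Theorem 2 forces $(c\eta d/n)^T\le\varepsilon$. Therefore either $Q^*>c\eta^2nd$, or
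$$Q^*\ge s(T-1)\qquad\text{and}\qquad T\ge\frac{\log(1/\varepsilon)}{L+\log(1/(c\eta))}.\tag{9}$$
The choice $\eta=1/L$ gives (b). For (c), fix $\eta$, pass to the limit, and then let $\eta\to0$.

For (a), the term $d^2$ comes from Theorem 3. Take $\eta=1/4$, and suppose first that $\varepsilon<cd/(4n)$. Then (9) gives $T\ge\max\{2,k/2\}$, so $Q^*$ is at least a constant times $\min\{n\lceil k\rceil,nd\}$.

Suppose next that $\varepsilon\ge cd/(4n)$. It suffices to bound $Q^*$ below by a constant times $d/\varepsilon$. For $\varepsilon\ge1/d$ this follows from Theorem 3. Otherwise set $n'=\lfloor cd/(8\varepsilon)\rfloor\le n$. We have $n'\ge d\log n'$ and $\varepsilon<cd/(4n')$, so the first case bounds $Q^*(n',d,\varepsilon)$ below by a constant times $n'$. Padding with zero rows shows that $Q^*(n,d,\varepsilon)\ge Q^*(n',d,\varepsilon)$. $\square$

## 7 Proofs of Technical Results

### 7.1 Proof of Lemma 1

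We use the distance of each vector to the span of the others, a standard device in the study of random matrices [17].

Let $\mathcal B$ be the event in the conclusion, and suppose that $\pi=\mathbb P(\mathcal B)>rq$. Draw $r$ independent copies $(X_i,\delta_i)$ of $(X,\delta)$ conditioned on $\mathcal B$. Given the other copies, $X_i$ is at distance less than $\delta_i$ from their span with probability at most $q/\pi$. Since $rq/\pi<1$, there is a realization in which this happens for no $i$.

On $\mathcal B$ we have $\delta>0$, so we may set $x_i=X_i/\delta_i$. Each $x_i$ is at distance at least $1$ from the span of the others. Hence there are vectors $v_i$ with $\|v_i\|\le1$ and $\langle v_i,x_j\rangle=\mathbf 1_{i=j}$.

The adjoint of $Z\mapsto Zx_i$ is $y\mapsto P_{\mathcal U}(yx_i^\top)$, and $\sigma_{n-h+1}(\mathcal U,x_i)<1/2$. So, for each $i$, there are orthonormal vectors $y_{i1},\dots,y_{ih}$ with
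$$\|P_{\mathcal U}(y_{ij}x_i^\top)\|_F<1/2 .$$

Let $F$ and $G$ be the $nd\times rh$ matrices whose columns are the vectorizations of $y_{ij}v_i^\top$ and $y_{ij}x_i^\top$, respectively. Then
$$F^\top G=I_{rh},\qquad\|F\|_F^2\le rh,\qquad\|P_{\mathcal U}G\|_F^2\le rh/4 .$$
The matrix $F^\top P_{\mathcal U}G$ differs from the identity by a matrix of rank at most $Q$. It therefore has at least $rh-Q$ singular values of size at least $1$. Taking nuclear norms,
$$rh-Q\le\|F^\top P_{\mathcal U}G\|_*\le\|F\|_F\,\|P_{\mathcal U}G\|_F\le rh/2 .$$
This contradicts $rh>2Q$. $\square$

### 7.2 Proof of Lemma 2

The ratio $s_\ell(x)/\|M(x)\|$ can be arbitrarily small, so we cannot use a net on the unit sphere. We instead build a net for a bounded rational function of $x$.

By homogeneity, it suffices to consider points with $s_\ell(x)=1$. Define
$$\Gamma(x)=M(x)^\top\big(I_n+M(x)M(x)^\top\big)^{-1}M(x).$$
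Then $0\preceq\Gamma(x)\preceq I$ and $\Gamma(x)\preceq M(x)^\top M(x)$. At least $\ell$ eigenvalues of $\Gamma(x)$ are at least $1/2$.

Each entry of $\Gamma$ has the form $p_{ij}/p_0$, where $p_0=\det(I_n+MM^\top)>0$ and both polynomials have degree at most $2n$. Let $\gamma=\theta/(5n^4)$, and consider the polynomials
$$p_{ij}-a\,p_0,\qquad a\in\gamma\mathbb Z\cap[-1,1].$$
There are at most $11n^9$ of them. By (F3), they have at most $(176e\,n^{10})^r\le n^{11r}$ sign patterns. For each pattern attained on $\{s_\ell=1\}$, choose one representative in that set.

If $x$ has representative $x'$, the entries of $\Gamma(x)$ and $\Gamma(x')$ differ by at most $\gamma$. Hence $\|\Gamma(x)-\Gamma(x')\|\le n^2\gamma$. Except with probability $e^{-n}$, we also have $\|\xi\|^2\le5n^2$. On this event, $\|M(x)\xi\|^2<\theta\ell$ implies
$$\xi^\top\Gamma(x')\xi<\theta\ell+5n^4\gamma\le2\theta\ell .$$

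For fixed $x'$, the left side is at least half of a $\chi^2_\ell$ variable. By (F2), the last inequality has probability at most $(4e\theta)^{\ell/2}$. A union bound over the representatives completes the proof. $\square$
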